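\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{The limits of univariate aggregators for private multivariate mean estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a $d$-dimensional mean can be estimated by subsample-and-aggregate when each aggregator is univariate. On one partition of the $N$ observations, the analyst may make any number of adaptive calls, whose pure differential privacy budgets sum to $\varepsilon\le1$. Each call applies either an arbitrary private mechanism to a linear statistic, or a mechanism with unimodal likelihood to an arbitrary statistic. The private modified winsorized mean of Ramsay and Spicker consists of three calls of the second kind. Under a second moment bound $\sigma^2$ in every direction, the minimax squared error of such procedures has order $\sigma^2\min\{1,d^{3/2}/(N\varepsilon)\}$. For large $N$, this exceeds the unrestricted rate by a factor of about $\sqrt d$. We then show that, once $N\varepsilon$ exceeds $d^{3/2}$ by a logarithmic factor, the private modified winsorized mean attains this rate up to logarithms and a grid term, without knowledge of $\sigma$. It only needs a random rotation and a larger, random clipping level. Under zero-concentrated privacy, the same construction attains the unrestricted rate in the same sense.
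\end{abstract}

\section{Introduction}

In subsample-and-aggregate, a statistic is evaluated on disjoint blocks of a dataset, and the results are passed to a differentially private aggregator \citep{NRS,Smith}. There are usually few blocks, and the statistic is usually a vector. \citet{RS} found that multivariate private mean estimators can be unreliable in this situation. They proposed a univariate aggregator, the \emph{private modified winsorized} (PMW) mean, to be run on one coordinate at a time. It needs only two moments and loose input bounds.

Their Remark~5 records the price in dimension $d$. With $2n$ observations, budget $\varepsilon$ and contamination level $\eta$, they give error terms $d^{3/2}/(\sqrt n\,\varepsilon)$ and $\sqrt{d\eta}$, and they leave a better multivariate extension open. There are many ways to attempt one while keeping the aggregator univariate. We could retune the clipping level, change the basis, use many more than $d$ directions, choose them adaptively, enlarge the blocks, or aggregate nonlinear statistics.

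Here, we determine how far these devices go under pure differential privacy with $\varepsilon\le1$. Suppose that the second moment is at most one in every direction, and that there is no contamination. The number of observations needed for a small error $\alpha$ has the following order.
\begin{center}
\begin{tabular}{lcl}
\hline
Procedures & Sample size & Source\\
\hline
Coordinate-wise & $d^{2}/(\alpha^2\varepsilon)$ & Proposition~\ref{prop:coord}\\
Univariate (Definition~\ref{def:uni}) & $d^{3/2}/(\alpha^2\varepsilon)$ & Theorem~\ref{thm:main}\\
Unrestricted, up to logarithms & $d/(\alpha^2\varepsilon)$ & \citet{KSU}\\
\hline
\end{tabular}
\end{center}
A random rotation gains a factor $\sqrt d$, and no combination of the other devices gains anything more. Our main result is the lower bound in the middle row.

\subsection{Related work}

The PMW mean combines the winsorized mean of \citet{LM} with the private quantiles of \citet{Durfee}. Rates for private multivariate mean estimation under moment conditions are given by \citet{BD}, \citet{KSU} and \citet{KMS}. Under pure privacy, the efficient estimator of \citet{KSU} needs of order $d^{3/2}$ observations. \citet{HKM} were the first to pass this exponent in polynomial time, using a multivariate exponential mechanism. Thus, $d^{3/2}$ is familiar as the cost of particular algorithms. We know of no earlier proof that it is necessary for a general class of adaptive procedures. Lower bounds for black-box privatization, such as that of \citet{SS}, concern the number of evaluations of the statistic, which we do not restrict.

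Random rotations have been used in private mean estimation by \citet{Levy} and \citet{HLY}, where they spread a vector evenly over its coordinates. We use the rotation to make the biases from the two clipped tails cancel. That random projections are nearly symmetric goes back to \citet{Sudakov}; see \citet{BCG} for quantitative versions. The closest multivariate successor of the PMW mean is the balloon mean of \citet{Ramsay}. It is analyzed under zero-concentrated privacy, for elliptical distributions with known covariance, and its contamination term is $\sqrt{d\eta}$.

Our lower bound borrows three tools. These are the volume argument of \citet{HT}, the Gaussian width of a set of gradients, used in another context by \citet{Eldan}, and the PAC-Bayesian method of bounding a supremum, as in \citet{CG}. The new step is to show that, for a univariate procedure, the gradients of the log-likelihood form a set whose Gaussian width is bounded independently of $d$.

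\subsection{Contributions}

(i) We find the minimax rate of univariate procedures for $\varepsilon\le1$, up to constants, under a moment bound of any fixed order $q\ge2$ (Theorem~\ref{thm:main}). The lower bound holds for every block size, and the exponent $3/2$ is needed even for Gaussian data. (ii) We show that a rotated PMW mean attains the rate for $q=2$, up to logarithms and a grid term, with an unknown variance and loose input bounds (Theorem~\ref{thm:pmw}). This requires the sample size in Condition~\ref{cond:tuning}. When $\eta$ is below a small multiple of $d^{-1/2}$, the estimator also reduces the contamination term from $\sqrt{d\eta}$ to $d^{1/4}\sqrt{\eta\log(4d)}$. (iii) As a by-product, we bound the fluctuations of the quantiles of a random projection using only two moments (Lemma~\ref{lem:quantile}).

\section{Preliminary material}

\subsection{Problem statement}

Throughout, $d\ge2$, $\sigma>0$, and $|\cdot|$ is the Euclidean norm. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A subscript $q$ allows the constants to depend on $q$. We write $a\wedge b$ for the minimum, and $\phi_{a,b}(x)=\max\{a,\min\{b,x\}\}$.

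The aim is to estimate the mean $\mu$ of a distribution $F$ on $\re^d$. For $q\ge2$, let $\cF_q(\sigma)$ be the set of distributions such that
\[
\E|\ip vX|^q\le\sigma^q\quad\text{for all unit vectors }v.
\]
This implies that $|\mu|\le\sigma$. Our lower bounds concern $N$ independent, uncorrupted observations, and so they apply even to an analyst who has tight input bounds. For the rotated PMW mean, we use the following harder model.

\begin{condition}\label{cond:model}
The points $X_1,\ldots,X_n,Y_1,\ldots,Y_n$ are drawn independently from $F$, which has mean $\mu$ and covariance matrix at most $\sigma^2I$. We observe $X_1',\ldots,X_n',Y_1',\ldots,Y_n'$, obtained when an adversary who sees the sample replaces at most $2\eta n$ of its points.
\end{condition}

\subsection{Differential privacy}

A mechanism is described by a jointly measurable density $g(y\mid x)$ for its output, with respect to a measure that does not depend on the input $x$. It satisfies $\varepsilon$-pure differential privacy ($\varepsilon$-PDP) if $g(y\mid x)\le e^\varepsilon g(y\mid x')$ for all $y$, whenever $x$ and $x'$ differ in one entry. It satisfies $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) if, for such inputs, the R\'enyi divergence of order $\alpha$ between the output laws is at most $\alpha\rho$ for all $\alpha>1$. Both kinds of budget add under composition, and $\varepsilon$-PDP implies $(\varepsilon^2/2)$-zCDP \citep{BS}.

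\subsection{The private modified winsorized mean}\label{sec:pmw}

We recall the pure version of the estimator of \citet{RS}, with input bounds $\pm u$ and equal budgets. Its parameters are a clipping level $\zeta$, a bound $u>0$, a grid parameter $\beta>1$ and a budget $\varepsilon_0$. Let $\gamma_i=\beta^i-u-1$, and let $V,V_1,V_2,\ldots$ be independent standard exponential variables. Given $2n$ real observations, let $F_n$ be the empirical distribution function of $Y_1',\ldots,Y_n'$. The upper threshold $b$ is the first $\gamma_i$, $i\ge1$, such that
\begin{equation}\label{eq:stop}
F_n(\gamma_i)+\frac{V_i}{n\varepsilon_0}>1-\zeta+\frac{V}{n\varepsilon_0}.
\end{equation}
Its release is $2\varepsilon_0$-PDP \citep{Durfee}. The lower threshold $a$ is minus the output of an independent run on the negated data; the two are swapped if $a>b$. With $Z$ a standard Laplace variable, the PMW mean is
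\[
\frac1n\sum_{i=1}^n\phi_{a,b}(X_i')+\frac{(b-a)Z}{n\varepsilon_0}.
\]
By composition, it is $5\varepsilon_0$-PDP and $5\varepsilon_0^2$-zCDP. We use this version for both notions of privacy.

\subsection{Univariate procedures}

Call a mechanism with input in $\re^m$ \emph{unimodal} if the following holds. For every output $y$, when all entries of the input but one are fixed, the superlevel sets of $g(y\mid\cdot)$ in the remaining entry are intervals.

\begin{definition}\label{def:uni}
A \emph{univariate procedure with budget $\varepsilon$} chooses $m$ disjoint blocks of $k$ observations, for any $m$ and $k$, independently of the data. It then makes a bounded number of calls. In call $t$, it selects a statistic $T_t\colon\re^{kd}\to\re$ and an $\varepsilon_t$-PDP mechanism, and applies the mechanism to the $m$ values of $T_t$ on the blocks. Each call must be of one of two types:
\begin{itemize}
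\item[(L)] $T_t$ is linear, and the mechanism is arbitrary;
\item[(U)] $T_t$ is any measurable function, and the mechanism is unimodal.
\end{itemize}
The statistic, the mechanism and $\varepsilon_t$ may depend on earlier outputs, subject to $\sum_t\varepsilon_t\le\varepsilon$ on every run. The estimate is any function of the outputs. All choices may use randomness that is independent of the data. The procedure is \emph{coordinate-wise} if each $T_t$ depends on only one of the $d$ coordinates of the observations.
\end{definition}

The bound on the number of calls is arbitrary. Some restriction such as (L) or (U) is needed, since one real number can encode a whole block. An arbitrary statistic followed by an arbitrary mechanism would give every private estimator.

The PMW mean of any statistic consists of three calls of type (U). Indeed, the density of the last step is a unimodal function of a monotone function of each entry. For the quantile step, consider the probability that \eqref{eq:stop} first holds at $\gamma_i$, as a function of one entry $z$. On $z\le\gamma_i$ it is nondecreasing, because raising $z$ leaves $F_n(\gamma_i)$ unchanged and can only lower the earlier counts. On $z>\gamma_i$ it is constant. Hence, its superlevel sets are intervals.

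\section{The minimax rate of univariate procedures}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $N\ge1$, $0<\varepsilon\le1$ and $q\ge2$.
\begin{enumerate}
\item[(a)] For every univariate procedure $\hat\mu$ with budget $\varepsilon$, there is an $F\in\cF_q(\sigma)$ such that, with probability at least $1/2$,
\[
|\hat\mu-\mu|\gtrsim_q\sigma\left(1\wedge\frac{d^{3/2}}{N\varepsilon}\right)^{1-1/q}.
\]
There is also an $F=\cN(\mu,\sigma^2I)$ with $|\mu|\le\sigma$ such that, with probability at least $1/2$, $|\hat\mu-\mu|\gtrsim\sigma\{1\wedge d^{3/2}/(N\varepsilon)\}$.
\item[(b)] With the infimum taken over univariate procedures with budget $\varepsilon$,
\[
\inf_{\hat\mu}\sup_{F\in\cF_q(\sigma)}\E|\hat\mu-\mu|^2\asymp_q\sigma^2\left[1\wedge\left\{\frac dN+\left(\frac{d^{3/2}}{N\varepsilon}\right)^{2-2/q}\right\}\right].
\]
For $q=2$, this has order $\sigma^2\{1\wedge d^{3/2}/(N\varepsilon)\}$.
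\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. To see the idea, let the data be $\cN(\theta,I)$. For any $\varepsilon$-PDP mechanism, the gradient in $\theta$ of the log-likelihood of an output has norm $O(N\varepsilon)$. A volume comparison then gives the usual lower bound $d/(N\varepsilon)$. A ball of radius $N\varepsilon$ has Gaussian width of order $N\varepsilon\sqrt d$. We show that, for a fixed sequence of outputs of a univariate procedure, the gradients over $|\theta|\le3$ form a set of width only $O(N\varepsilon)$. So the likelihood changes $\sqrt d$ times more slowly in a typical direction than privacy alone would allow.

There are two difficulties. The calls share their data, so the likelihood of $\theta$ does not factor over calls. Also, a nonlinear statistic can be sensitive to different directions at different values of $\theta$. Lemmas~\ref{lem:width} and~\ref{lem:uniform} address these in turn.

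The upper bound in (b) uses clipped means in a random orthonormal basis. The next result shows that the standard basis does not suffice.

\begin{proposition}\label{prop:coord}
For $0<\varepsilon\le1$, the minimax mean squared error over $\cF_2(\sigma)$ of coordinate-wise procedures with budget $\varepsilon$ has order $\sigma^2\{1\wedge d^2/(N\varepsilon)\}$.
\end{proposition}

\begin{remark}[Aggregators of larger dimension]
Suppose that statistics of type (L) may take values in $\re^s$. The only change to the proof is that the projection $P$ in Lemma~\ref{lem:width} has $s$ times the rank, which multiplies the width bounds by $\sqrt s$. Part (a) then holds with $d^{3/2}/\sqrt s$ in place of $d^{3/2}$. In this class, the squared error $\sigma^2d/(N\varepsilon)$ therefore requires $s\gtrsim d$ when $N$ is large.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:main} assumes one partition, and that privacy is accounted for by adding the budgets of the calls. It does not cover nonlinear statistics on partitions that are redrawn between calls. Nor does it cover a single mechanism that compares many statistics, such as a multivariate exponential mechanism.
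\end{remark}

\section{A rotated private modified winsorized mean}

The estimator in Theorem~\ref{thm:main}(b) uses $\sigma$ and the bound $|\mu|\le\sigma$. An aggregator seldom has this information, which is the reason for estimating the thresholds. We now show that the PMW mean can take its place. Define
\[
J=\left\lceil\frac{\log(2u+1)}{\log\beta}\right\rceil,\qquad L=\log\{100d(J+3)\},\qquad\Delta=(\beta-1)(2u+1),
\]
and
\[
p=20\sqrt d\left(\eta+\frac{L}{n\varepsilon_0}\right).
\]
Here, $\Delta$ bounds the spacing of the grid on $[-u,u]$.

\begin{definition}
Draw a uniformly random orthonormal basis $v_1,\ldots,v_d$ and, independently, one level $\zeta$ uniformly from $[2p,3p]$. Let $\tilde\mu_j$ be the PMW mean of the projections of the observations on $v_j$, with parameters $\zeta,u,\beta,\varepsilon_0$. The \emph{rotated PMW mean} is $\tilde\mu=\sum_{j=1}^d\tilde\mu_jv_j$.
\end{definition}

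It is $\varepsilon$-PDP when $\varepsilon_0=\varepsilon/(5d)$, and $\rho$-zCDP when $\varepsilon_0=\sqrt{\rho/(5d)}$. Its accuracy requires one more condition.

\begin{condition}\label{cond:tuning}
It holds that $\varepsilon_0\le1$, $p\le1/10$ and $u\ge|\mu|+\sigma\sqrt n$.
\end{condition}

\begin{theorem}\label{thm:pmw}
Under Conditions~\ref{cond:model} and~\ref{cond:tuning}, with probability at least $9/10$,
\begin{equation}\label{eq:pmw}
|\tilde\mu-\mu|\lesssim\sigma\sqrt{\frac{dL}{n}}+\sigma d^{1/4}\sqrt{\left(\eta+\frac{L}{n\varepsilon_0}\right)\log(4d)}+\sqrt d\,\Delta .
\end{equation}
This holds even if the adversary knows the basis and $\zeta$.
\end{theorem}

The proof is in Appendix~\ref{app:pmw}. Winsorizing at level $p$ can bias each coordinate by order $\sigma\sqrt p$, for a total of $\sigma\sqrt{dp}$. We show that, in a random basis and at a random level, the total is $O(\sigma\sqrt{p\log(4d)})$. We can therefore afford to clip more, and to add less noise.

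\begin{remark}[Rates]
The grid term can be made small at a logarithmic cost in $L$. Omitting it and the logarithms, for $\varepsilon,\rho\le1$ the bound \eqref{eq:pmw} reads
\[
\frac{\sigma d^{3/4}}{\sqrt{n\varepsilon}}+\sigma d^{1/4}\sqrt\eta\quad\text{(PDP)},\qquad
\sigma\sqrt{\frac{d}{n\sqrt\rho}}+\sigma d^{1/4}\sqrt\eta\quad\text{(zCDP)}.
\]
For $\eta=0$, the first matches Theorem~\ref{thm:main}. The second is the minimax rate among all zCDP estimators \citep{KSU,KMS}. Hence, the polynomial cost of univariate aggregation is present under pure privacy and absent under zCDP. We do not claim that the contamination term is optimal.
\end{remark}

The bound carries over to subsample-and-aggregate with a vector-valued statistic.

\begin{corollary}
Split $2nk$ independent, identically distributed observations into $2n$ fixed blocks of size $k$, and let at most $2\eta n$ observations be corrupted. Let $T$ be a statistic with values in $\re^d$, whose value on an uncorrupted block has mean $\mu$ and covariance at most $\sigma^2I$. Let $\tilde T$ be the rotated PMW mean of its $2n$ values. Under Condition~\ref{cond:tuning}, for any target $\theta$, with probability at least $9/10$, $|\tilde T-\theta|$ is at most the bias $|\mu-\theta|$ plus a constant multiple of the right side of \eqref{eq:pmw}.
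\end{corollary}

Indeed, at most $2\eta n$ blocks are affected, so their values satisfy Condition~\ref{cond:model}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Dudley's entropy bound, Gaussian concentration, the Gaussian Poincar\'e inequality, Bernstein's inequality and the variational formula for relative entropy can all be found in \citet{BLM}.

\subsection{The likelihood as a function of one block}

Fix finitely many statistics $T_t\colon\re^D\to\re$, each labelled (L) or (U), where those labelled (L) are linear. Fix budgets $\varepsilon_t>0$ with $\sum_t\varepsilon_t\le\varepsilon\le1$, and put $w_t=e^{\varepsilon_t}-1$. Let $\cG$ be the set of all functions
\begin{equation}\label{eq:class}
f(z)=\prod_t\{1+w_tf_t(T_t(z))\},
\end{equation}
where each $f_t\colon\re\to[0,1]$ is measurable, and has intervals as its superlevel sets if $t$ is labelled (U). Note that $1\le f\le e^\varepsilon\le1+2\varepsilon$.

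Let $Z$ and $H$ be independent standard Gaussian vectors in $\re^D$. For $a,h\in\re^D$, define
\[
\psi_a(h)=\sup_{f\in\cG}\left|\E\left[\ip hZ f(a+Z/\sqrt2)\right]\right|.
\]
This is continuous in $(a,h)$ and is a seminorm in $h$. Replacing $f$ by $f-1$ shows that $\psi_a(h)\le2\varepsilon|h|$.

\begin{lemma}\label{lem:width}
For every $a\in\re^D$, $\E\psi_a(H)\lesssim\varepsilon$.
\end{lemma}

\begin{proof}
Expand \eqref{eq:class} as
\[
f-1=\sum_{S\ne\emptyset}w_S\prod_{t\in S}f_t\circ T_t,\qquad w_S=\prod_{t\in S}w_t.
\]
Fix $S$. Let $P$ be the orthogonal projection on the span of the coefficient vectors of the statistics in $S$ that are labelled (L). Its rank is at most $|S|$. For the other $t\in S$, write $f_t=\int_0^1\ind{f_t>r}\,dr$. Evaluated at $a+Z/\sqrt2$, the product over $S$ is then an average of variables $\xi(PZ)\mathbf 1_A(Z)$. Here $0\le\xi\le1$, and $A$ belongs to the class $\mathcal A$ of sets
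\[
\bigcap_{t\in S\text{ labelled (U)}}\{z:T_t(a+z/\sqrt2)\in I_t\},\qquad I_t\text{ intervals}.
\]
We add the empty set to $\mathcal A$. Splitting $Z$ into $PZ$ and $(I-P)Z$ gives
\begin{equation}\label{eq:split}
\left|\E[\ip hZ\xi(PZ)\mathbf 1_A(Z)]\right|\le|Ph|+\E\sup_{A'\in\mathcal A}|\ip h{b_{A'}}|,
\end{equation}
where $b_A=\E[(I-P)Z\,\mathbf 1_A(Z)\mid PZ]$. By dominated convergence, the supremum can be restricted to intervals with rational endpoints, so it is measurable.

Condition on $PZ$. Since $(I-P)Z$ is standard Gaussian on the range of $I-P$, Bessel's inequality bounds $|b_A-b_{A'}|$ by the conditional $L^2$ distance between $\mathbf 1_A$ and $\mathbf 1_{A'}$. Under any probability measure, a nested family of sets has an $L^1$ net of radius $r\le1$ with at most $2/r$ members. An interval is an intersection of two half-lines, so each $A$ is an intersection of at most $2|S|$ sets, one from each of a fixed list of nested families. It follows that $\{b_A\}$ has a $\delta$-net of size at most $(4|S|/\delta^2)^{2|S|}$, for $0<\delta\le1$. This set contains zero and lies in the unit ball. Dudley's bound yields
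\[
\E_H\sup_{A\in\mathcal A}|\ip H{b_A}|\lesssim\int_0^1\sqrt{2|S|\log(4|S|/\delta^2)}\,d\delta\lesssim|S|.
\]
Also, $\E|PH|\le\sqrt{|S|}$. The right side of \eqref{eq:split} does not depend on $f$, and so
\[
\E\psi_a(H)\lesssim\sum_Sw_S|S|=\sum_t\frac{w_t}{1+w_t}\prod_{t'}(1+w_{t'})\le\varepsilon e^\varepsilon.\qedhere
\]
\end{proof}

We next move a supremum over the centre inside the expectation. For $r>0$, define the seminorm
\[
\Psi_r(h)=\sup_{|b|\le r}\,\sup_{f\in\cG}\left|\E[\ip hZf(b+Z)]\right|.
\]

\begin{lemma}\label{lem:uniform}
For every $r>0$, $\E\Psi_r(H)\lesssim\varepsilon(1+r)$.
\end{lemma}

\begin{proof}
Write $Z=(Z_1+Z_2)/\sqrt2$, with $Z_1,Z_2$ independent and standard Gaussian. Since $\E[Z_2\mid Z]=Z/\sqrt2$,
\[
\E[\ip hZf(b+Z)]=\sqrt2\,\E\left[\ip h{Z_2}f(b+Z_1/\sqrt2+Z_2/\sqrt2)\right].
\]
Let $\nu_b=\cN(b,I/2)$. Conditioning on $Z_1$ gives $\Psi_r(h)\le\sqrt2\sup_{|b|\le r}\int\psi_a(h)\,\nu_b(da)$. The relative entropy of $\nu_b$ with respect to $\nu_0$ is $|b|^2$. Hence, for every $\lambda>0$, the variational formula gives
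\[
\Psi_r(h)\le\frac{\sqrt2}{\lambda}\left\{r^2+\log\int e^{\lambda\psi_a(h)}\,\nu_0(da)\right\}.
\]
Each $\psi_a$ is $2\varepsilon$-Lipschitz. By Lemma~\ref{lem:width} and Gaussian concentration,
\[
\E e^{\lambda\psi_a(H)}\le\exp(C\lambda\varepsilon+2\lambda^2\varepsilon^2).
\]
Jensen's inequality now yields $\E\Psi_r(H)\le\sqrt2(r^2/\lambda+C\varepsilon+2\lambda\varepsilon^2)$. Take $\lambda=r/\varepsilon$.
\end{proof}

\subsection{The lower bound}

Let $B_r$ be the ball of radius $r$ about the origin of $\re^d$.

\begin{lemma}\label{lem:gauss}
Let $\theta$ be uniform on $B_1$, and let $K>0$. Given $\theta$, suppose that a fixed set of at most $K$ observations are independent $\cN(\theta,I)$, and that the others are zero. There is a universal $c>0$ such that every univariate procedure $\hat\theta$ with budget $\varepsilon\le1$ satisfies
\[
\Pr\left\{|\hat\theta-\theta|\le c\left(1\wedge\frac{d^{3/2}}{K\varepsilon}\right)\right\}\le\frac14.
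\]
\end{lemma}

\begin{proof}
Condition on the blocks and on the procedure's other data-independent choices. Let $y=(y_t)$ be the sequence of outputs. Its density $g(y\mid x)$, with respect to a measure $\nu$ that does not depend on the data, is the product of the densities of the calls. Fixing $y$ fixes all the statistics, mechanisms and budgets. By privacy, $g(y\mid\cdot)$ is either identically zero or bounded away from zero and infinity. We need only consider the second case. Let $g(y\mid\theta)=\E_\theta\, g(y\mid X)$.

We first bound the derivative of $\log g(y\mid\theta)$. Suppose that block $j$ contains $k_j\ge1$ of the Gaussian observations; blocks containing none play no role. Stacked together, these observations equal $\sqrt{k_j}\,U_j\theta+Z_j$, where $U_j\colon\re^d\to\re^{k_jd}$ is a linear isometry and $Z_j$ is standard Gaussian. Differentiating the Gaussian density gives
\begin{equation}\label{eq:score}
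\ip h{\nabla_\theta\, g(y\mid\theta)}=\sum_j\sqrt{k_j}\;\E_\theta\left[\ip{U_jh}{Z_j}\,g(y\mid X)\right].
\end{equation}

Fix the data outside block $j$. The density of call $t$ is then a function of the value of $T_t$ on block $j$. Its ratio to its infimum lies in $[1,e^{\varepsilon_t}]$, and has intervals as superlevel sets if the call is of type (U). Calls with $\varepsilon_t=0$ contribute constants. Thus, as a function of the Gaussian observations in block $j$,
\[
g(y\mid x)=c_0f,\qquad c_0>0,
\]
where $f$ lies in a class of the form \eqref{eq:class}. Although $c_0$ and $f$ depend on the other blocks, the class depends only on $y$ and $j$. Let $\Psi^{(j)}$ be its seminorm $\Psi_r$ with $r=3\sqrt{k_j}$.

For $\theta\in B_3$, the conditional expectation of $\ip{U_jh}{Z_j}g(y\mid X)$ given the other blocks is at most $c_0\Psi^{(j)}(U_jh)$ in absolute value. Since $f\ge1$, $c_0$ is at most the conditional expectation of $g(y\mid X)$. Therefore, \eqref{eq:score} implies that
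\begin{equation}\label{eq:lip}
\sup_{\theta\in B_3}|\ip h{\nabla_\theta\log g(y\mid\theta)}|\le\Lambda_y(h):=\sum_j\sqrt{k_j}\,\Psi^{(j)}(U_jh).
\end{equation}
Now let $H$ be standard Gaussian in $\re^d$. The vector $U_jH$ has the law of an orthogonal projection of a standard Gaussian vector, and projecting can only lower the expectation of a seminorm, by Jensen's inequality. Lemma~\ref{lem:uniform} gives a universal $C_1$ such that, for every $y$,
\[
\E\Lambda_y(H)\le C\varepsilon\sum_j\sqrt{k_j}\,(1+3\sqrt{k_j})\le C_1K\varepsilon=:W.
\]

It remains to compare volumes. Put $\tau=d^{-1/2}\wedge(d/W)$. By Markov's inequality, with probability at least $1/2$, both $|H|\le2\sqrt d$ and $\Lambda_y(H)\le4W$. In that case, for all $\theta\in B_1$, the segment from $\theta$ to $\theta+\tau H$ lies in $B_3$, and \eqref{eq:lip} gives $g(y\mid\theta)\le e^{4d}g(y\mid\theta+\tau H)$. For $A_y=\{\theta\in B_1:|\theta-\hat\theta(y)|\le r_0\}$, it follows that
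\begin{align*}
\int_{A_y}g(y\mid\theta)\,d\theta
&\le2e^{4d}\int_{B_3}g(y\mid\theta')\Pr(\theta'-\tau H\in A_y)\,d\theta'\\
&\le2e^{4d}\,\frac{\operatorname{vol}(B_{r_0})}{(2\pi\tau^2)^{d/2}}\int_{B_3}g(y\mid\theta')\,d\theta'.
\end{align*}
Integrate with respect to $\nu(dy)$, divide by $\operatorname{vol}(B_1)$, and use $\operatorname{vol}(B_{r_0})\le(2\pi er_0^2/d)^{d/2}$. We obtain
\[
\Pr(|\hat\theta-\theta|\le r_0)\le2\left(\frac{3e^{9/2}r_0}{\tau\sqrt d}\right)^d.
\]
This is at most $1/4$ when $r_0=\tau\sqrt d/(24e^{9/2})$. Finally, $\tau\sqrt d=1\wedge d^{3/2}/(C_1K\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Rescaling the data preserves the class of univariate procedures. The Gaussian statement is therefore Lemma~\ref{lem:gauss} with $K=N$.

For the first statement, let $\omega=1\wedge d^{3/2}/(N\varepsilon)$, and let $m_q=\{\E(1+|Z_0|)^q\}^{1/q}$ for a standard normal $Z_0$. For $\theta\in B_1$, take
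\[
X_i=\sigma m_q^{-1}\omega^{-1/q}\,\xi_i(\theta+Z_i),
\]
where the $\xi_i$ are Bernoulli($\omega$), the $Z_i$ are standard Gaussian, and all are independent. This law belongs to $\cF_q(\sigma)$, and its mean is $\sigma m_q^{-1}\omega^{1-1/q}\theta$. With probability at least $3/4$, $\sum_i\xi_i\le4d^{3/2}/\varepsilon$. Let $\theta$ be uniform on $B_1$, condition on such values of the $\xi_i$, and apply Lemma~\ref{lem:gauss} with $K=4d^{3/2}/\varepsilon$. With overall probability at least $9/16$,
\[
|\hat\mu-\mu|\ge(c/4)\,\sigma m_q^{-1}\omega^{1-1/q}.
\]
The same must then hold for some fixed $\theta$.
\end{proof}

\subsection{The upper bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The lower bound combines part (a) with the classical nonprivate bound of order $\sigma^2(1\wedge d/N)$, which follows from the Gaussian submodel with $\omega=1$ above.

For the upper bound, take $\sigma=1$. The estimate zero has squared error at most one. Otherwise, draw a uniformly random orthonormal basis $v_1,\ldots,v_d$. With $Z_j$ independent standard Laplace variables, estimate $\ip{v_j}\mu$ by
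\[
\frac1N\sum_{i=1}^N\phi_{-\kappa,\kappa}(\ip{v_j}{X_i})+\frac{2\kappa d}{N\varepsilon}Z_j.
\]
This is a univariate procedure with $k=1$ and budget $\varepsilon$. The bias in direction $v$ is $-b(v)$, where $b(v)=\E[\ip vX-\phi_{-\kappa,\kappa}(\ip vX)]$. For $v,v'\in B_1$, put $v(s)=sv+(1-s)v'$. H\"older's and Markov's inequalities give
\[
|b(v)-b(v')|\le\int_0^1\E\big[|\ip{v-v'}X|\,\ind{|\ip{v(s)}X|>\kappa}\big]\,ds\le\kappa^{1-q}|v-v'|.
\]
As $b$ is odd, it has mean zero on the sphere. The Poincar\'e inequality on the sphere then gives $\E\,b(v_j)^2\le\kappa^{2-2q}/(d-1)$. Adding the squared bias, the sampling variance and the noise variance,
\[
\E|\hat\mu-\mu|^2\le2\kappa^{2-2q}+\frac dN+\frac{8\kappa^2d^3}{N^2\varepsilon^2}.
\]
Take $\kappa=(N\varepsilon/d^{3/2})^{1/q}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:coord}}

\begin{proof}
Take $\sigma=1$. For the upper bound, use either zero or the estimator of Appendix~\ref{app:upper} in the standard basis. Each coordinate has bias at most $1/\kappa$, and $\kappa^2=N\varepsilon/d$ gives the result.

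For the lower bound, let $\omega=d^{-1}\wedge d/(6N\varepsilon)$, and draw $s$ uniformly from $\{-1,1\}^d$. Given $s$, let the coordinates of each observation be independent, the $j$th being $s_j/\sqrt{2\omega}$ with probability $\omega$ and zero otherwise. This law belongs to $\cF_2(1)$, and its mean is $s\sqrt{\omega/2}$.

For a fixed output sequence $y$, the density factors as $\prod_jg_j(x^{(j)})$, where $x^{(j)}$ is the $j$th column of the data. Let $e_j$ be the total budget spent on that column. If it has $K_j$ nonzero entries, then $|\log g_j(x^{(j)})-\log g_j(0)|\le e_jK_j$. Since $K_j$ is binomial and $e_j\le1$,
\[
e^{-N\omega e_j}\le\E[g_j(X^{(j)})\mid s_j]/g_j(0)\le e^{2N\omega e_j}.
\]
The posterior of $s$ is a product measure, in which the odds for $s_j$ lie between $e^{-3N\omega e_j}$ and $e^{3N\omega e_j}$. At least $d/2$ columns have $e_j\le2\varepsilon/d$. For these, the odds lie in $[1/e,e]$, so the posterior variance of $s_j$ exceeds $3/4$. The Bayes risk is therefore at least $3d\omega/16$.
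\end{proof}

\section{Quantiles of a random projection}

In this appendix, $X$ has mean zero and $\E XX^\top\le I$. We may suppose that $X$ is not almost surely zero, since the bounds are trivial otherwise. For $v\in\re^d$, define
\[
S_v(t)=\Pr(\ip vX>t),\qquad t_v(s)=\inf\{t:S_v(t)\le s\}.
\]
Then $\Pr(\ip vX>t_v(s))\le s\le\Pr(\ip vX\ge t_v(s))$, and so Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
|t_v(s)|\le|v|/\sqrt s,\qquad0<s\le1/2.
\end{equation}

Let $G\sim\cN(0,I/d)$ be independent of $X$. Let $\bar S=\E S_G$ be the tail function of $\ip GX$, and let $\bar t$ be its upper quantile function. This variable is symmetric and has variance at most one, so $0\le\bar t(s)\le s^{-1/2}$ for $s<1/2$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and tail function, and put $R=|X|/\sqrt d$. Apart from a possible atom at zero, $\ip GX$ has density
\[
\bar f(t)=\E\left[R^{-1}\varphi(t/R)\ind{R>0}\right].
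\]

\begin{lemma}\label{lem:var}
For $t\ne0$, $\var S_G(t)\le\bar f(t)/(d|t|)$.
\end{lemma}

\begin{proof}
The event $X=0$ contributes a constant to $S_G(t)$, so all expectations over $X$ below are restricted to $X\ne0$. Let $\hat x=x/|x|$. Expand in orthonormal Hermite polynomials,
\[
\ind{\ip Gx>t}=\sum_{l\ge0}c_l(x)h_l(\sqrt d\ip G{\hat x}).
\]
Terms of different degrees are orthogonal, and $\E[h_l(\sqrt d\ip G{\hat x})h_l(\sqrt d\ip G{\hat x'})]=\ip{\hat x}{\hat x'}^l$. Hence, in the Frobenius norm,
\[
\var S_G(t)=\sum_{l\ge1}\left\|\E\left[c_l(X)\hat X^{\otimes l}\right]\right\|^2.
\]
Regard a tensor $A$ of order $l$ and norm one as a linear map from $\re^d$ to tensors of order $l-1$. Then $|\ip A{\hat x^{\otimes l}}|\le\|Ax\|/|x|$, and $\E\|AX\|^2\le1$. By the Cauchy--Schwarz inequality, the $l$th term of the sum is at most $\E[c_l(X)^2/|X|^2]$. Parseval's identity gives
\[
\sum_{l\ge1}c_l(X)^2\le\bar\Phi(|t|/R)\le R\varphi(t/R)/|t|.
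\]
Since $|X|^2=dR^2$, the result follows.
\end{proof}

\begin{lemma}\label{lem:quantile}
For $0<p\le1/10$, the function $\bar t$ is $p^{-3/2}$-Lipschitz on $[p,4p]$, and
\[
\int_p^{4p}\E\{t_G(s)-\bar t(s)\}^2\,ds\lesssim\frac{\log(4d)}d.
\]
\end{lemma}

\begin{proof}
For $t>0$, let $\xi=\bar\Phi(t/R)\le1/2$, where $\xi$ and $\xi/R$ are taken to be zero if $R=0$. H\"older's inequality gives
\[
\bar S(t)=\E\xi\le(\E[\xi/R])^{2/3}(\E[\xi R^2])^{1/3}\le2^{-1/3}(\E[\xi/R])^{2/3}.
\]
As $\varphi\ge\sqrt{2/\pi}\,\bar\Phi$ on $[0,\infty)$, it follows that $\bar f(t)\ge\bar S(t)^{3/2}$. On $(0,1/2)$, the function $\bar t$ is the inverse of $\bar S$ until it reaches zero, after which it stays at zero. This proves the first claim.

For the second, we use the inequality $W_2(\nu,\nu')\le2\|\nu-\nu'\|_{\dot H^{-1}(\nu)}$ of \citet{Peyre}. Here $W_2$ is the quadratic Wasserstein distance, and the norm is the supremum of $|\int\chi\,d(\nu-\nu')|$ over smooth $\chi$ with $\int|\chi'|^2d\nu\le1$. Let $\nu,\nu'$ be probability measures on a compact interval, with tail functions $S,S'$, and let the absolutely continuous part of $\nu$ have density $f>0$ there. Integration by parts and the Cauchy--Schwarz inequality then give
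\begin{equation}\label{eq:peyre}
W_2(\nu,\nu')^2\le4\int\frac{(S-S')^2}{f}.
\end{equation}

Put $B=p^{-1/2}$, $b=B/(2\sqrt d)$ and $\kappa=\phi_{-B,B}-\phi_{-b,b}$. The map $\kappa$ is continuous, has slope one on $b<|t|<B$, and is flat elsewhere. Apply \eqref{eq:peyre} to the images under $\kappa$ of the laws with tails $\bar S$ and $S_G$. On the line, $W_2$ is the $L^2$ distance between quantile functions. So Lemma~\ref{lem:var} gives
\[
\int_0^1\E\{\kappa(t_G(s))-\kappa(\bar t(s))\}^2\,ds\le4\int_{b<|t|<B}\frac{\var S_G(t)}{\bar f(t)}\,dt\le\frac{4\log(4d)}d.
\]
For $s\in[p,4p]$, we have $|\bar t(s)|\le B$, and $|t_G(s)|\le|G|B$ by \eqref{eq:cheb}. Therefore,
\[
|t_G(s)-\bar t(s)|\le|\kappa(t_G(s))-\kappa(\bar t(s))|+2b+B\big||G|-1\big|.
\]
Since $\E(|G|-1)^2\le\E(|G|^2-1)^2=2/d$, the last two terms contribute $O(pB^2/d)=O(1/d)$ to the integral.
\end{proof}

For $s,s'<1/2$, we have $-t_{-v}(s')\le t_v(s)$. The bias from winsorizing the upper tail at level $s$ and the lower tail at level $s'$ is
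\[
M_v(s,s')=\E\,\phi_{-t_{-v}(s'),\,t_v(s)}(\ip vX).
\]

\begin{lemma}\label{lem:bias}
Let $0<p\le1/10$ and $|\tau|\le p$. If $v$ is uniform on the unit sphere, and $\zeta$ is independent of $v$ and uniform on $[2p,3p]$, then
\[
\E\,M_v(\zeta-\tau,\zeta+\tau)^2\lesssim\frac{p\log(4d)}d+\frac{\tau^2}p.
\]
\end{lemma}

\begin{proof}
The function $M_v$ is positively homogeneous in $v$. Moreover, $|G|$ is independent of $G/|G|$, and $\E|G|^2=1$. We may therefore replace $v$ by $G$.

Let $U_v(s)=\E(\ip vX-t_v(s))_+$. As $X$ is centred, $M_v(s,s')=U_{-v}(s')-U_v(s)$. Also, $U_v(s)=C_v(s)-st_v(s)$, where
\[
C_v(s)=\max\{\E[\ip vXw(X)]:0\le w\le1,\ \E w(X)=s\}.
\]
Every such $w$ satisfies $|\E[Xw(X)]|\le\sqrt s$, so $C_v(s)$ is $\sqrt s$-Lipschitz in $v$. The Gaussian Poincar\'e inequality and the symmetry of $G$ give $\E\{C_{-G}(s)-C_G(s)\}^2\le4s/d$.

For $s,s'\in[p,4p]$, the function $t\mapsto\E(\ip vX-t)_+$ has slope at most $4p$ in absolute value between $t_v(s)$ and $t_v(s')$. Adding and subtracting $U_G(s')$, we get
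\[
|M_G(s,s')|\le|C_{-G}(s')-C_G(s')|+4p|t_{-G}(s')-t_G(s')|+4p|t_G(s')-t_G(s)|.
\]
Take $s=\zeta-\tau$ and $s'=\zeta+\tau$. Both lie in $[p,4p]$ and have density at most $1/p$. By Lemma~\ref{lem:quantile}, each quantile above differs from $\bar t$ at the same level by $O(\log(4d)/(pd))$ in mean square, and $|\bar t(s)-\bar t(s')|\le2|\tau|p^{-3/2}$. Squaring and taking expectations completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:pmw}}\label{app:pmw}

\begin{proof}
We use the notation of the previous appendix for $(X-\mu)/\sigma$. All observations, thresholds and grid points are expressed in these units, and $\Delta'=\Delta/\sigma$. Put
\[
\tau=\sqrt{\frac{8pL}n}+2\eta+\frac{3L}{n\varepsilon_0}.
\]
The definition of $p$ and $\varepsilon_0\le1$ give $\tau\le(\sqrt{8/20}+3/20)p\le p$. Thus, $\zeta\pm\tau\in[p,4p]$.

We first locate the thresholds. Condition on the basis and on $\zeta$, fix $v=v_j$, and let
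\[
b^-=t_v(\zeta+\tau),\quad b^+=t_v(\zeta-\tau),\quad a^-=-t_{-v}(\zeta-\tau),\quad a^+=-t_{-v}(\zeta+\tau).
\]
These satisfy $a^-\le a^+\le b^-\le b^+$, and by \eqref{eq:cheb} they are at most $p^{-1/2}\le\sqrt n$ in absolute value. By Condition~\ref{cond:tuning}, they lie in $[-u,u]$ in the original units. Hence, the first grid point that is at least $b^+$ has index at most $J$, and it is at most $b^++\Delta'$.

Let $r=\sqrt{8pL/n}+L/n$. By Bernstein's inequality and a union bound, the following all hold outside an event of probability $(J+3)e^{-L}$:
\[
\frac1n\sum_i\ind{\ip v{Y_i}\ge b^-}\ge\zeta+\tau-r,\qquad
\frac1n\sum_i\ind{\ip v{Y_i}>b^+}\le\zeta-\tau+r,
\]
and $V,V_1,\ldots,V_J\le L$. Corruption changes each proportion by at most $2\eta$, and $\tau>r+2\eta+L/(n\varepsilon_0)$. So \eqref{eq:stop} fails at every grid point below $b^-$, and it holds at the first grid point that is at least $b^+$. The same argument applies to $-v$. Since $2d(J+3)e^{-L}=1/50$, with probability at least $49/50$ the thresholds in all $d$ directions satisfy
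\begin{equation}\label{eq:good}
b^-\le b\le b^++\Delta',\qquad a^--\Delta'\le a\le a^+.
\end{equation}

Suppose that \eqref{eq:good} holds. The function $\phi_{a,b}$ is nondecreasing and $1$-Lipschitz in each threshold, so
\[
\phi_{a^-,b^-}-\Delta'\le\phi_{a,b}\le\phi_{a^+,b^+}+\Delta'.
\]
Also, $b-a\le2(p^{-1/2}+\Delta')$, and corruption moves the clipped mean by at most $2\eta(b-a)$. The error in direction $v_j$ is therefore at most
\[
E_j=\sum_{\pm}\left|\frac1n\sum_{i=1}^n\phi_{a^\pm,b^\pm}(\ip{v_j}{X_i})\right|+\Delta'+2(p^{-1/2}+\Delta')\left(2\eta+\frac{|Z_j|}{n\varepsilon_0}\right),
\]
where $Z_j$ is the Laplace variable. The variable $E_j$ does not depend on the adversary.

Given $v_j$ and $\zeta$, the two averages in $E_j$ have variance at most $1/n$, and their means are $M_{v_j}(\zeta\mp\tau,\zeta\pm\tau)$. Each $v_j$ is uniform on the sphere, and $\eta+1/(n\varepsilon_0)\le p/\sqrt d$. Lemma~\ref{lem:bias} gives
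\[
\E\sum_{j=1}^dE_j^2\lesssim\frac dn+p\log(4d)+\frac{d\tau^2}p+d\Delta'^2+p.
\]
The definitions of $\tau$ and $p$ give $d\tau^2/p\lesssim dL/n+p$. By Markov's inequality, with probability at least $23/25$,
\[
\sum_{j=1}^dE_j^2\lesssim\frac{dL}n+p\log(4d)+d\Delta'^2.
\]
This event and \eqref{eq:good} hold together with probability at least $9/10$. Returning to the original units gives \eqref{eq:pmw}.
\end{proof}

\end{document}
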